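# Sharp Global Stability Estimates and Settling Times for Nonlinear Adaptive Cruise Control of Vehicular Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonlinear adaptive cruise controller of Karafyllis, Theodosis and Papageorgiou for $n$ identical vehicles with double-integrator dynamics. Its global exponential stability on a ring-road was known under a sector condition which, for a given controller and density, fails for all large $n$. We remove this condition. For every fixed mean spacing above the standstill spacing and every $n\ge3$, the uniform flow is exponentially stable on the whole safe set, in every $\ell_p$ norm, with the best possible exponent and an overshoot constant independent of $n$. The worst-case settling time is $O(n)$ for every tolerance if and only if the speed–spacing relation is not affine on any interval that has the equilibrium spacing as an endpoint. When, on each side of the equilibrium, this relation is locally affine or its slope varies like a power, we determine the worst-case error up to constant factors, for all times and all large $n$. For the controller used in the original simulations, the settling time for a small tolerance is of order $n$, $n^{4/3}$ or $n^2$, depending on the density. We also prove $L_p$ string stability with unit gain for all $p$, and an open-road stability estimate that is independent of the platoon length.

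## 1. Introduction

An adaptive cruise control (ACC) system selects the acceleration of a vehicle from on-board measurements of its speed, the gap ahead and the speed of its predecessor. A platoon of such vehicles should avoid collisions, respect the speed limit, attenuate perturbations and return to uniform flow. A ring-road is a demanding test of these properties, because a perturbation cannot leave through the tail of the platoon.

Karafyllis, Theodosis and Papageorgiou [7] constructed a family of nonlinear ACC laws with an explicit safe set. They proved string stability (cf. [12]) in $L_\infty$, and in $L_2$ with any gain larger than one. They also proved global asymptotic stability on an open road. On a ring-road they obtained global exponential stability under an additional sector condition, which forces the speed–spacing relation to be affine up to a relative error of order $n^{-2}$ over all possible gaps.

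Later work has mainly produced other controllers. For platoons behind a leader, funnel designs give safety and velocity string stability [1], [15], and the constant time-headway design of [14] gives safety and unit-gain $L_p$ string stability for heterogeneous vehicles. Long-time behavior of the Bando–follow-the-leader model is studied in [3], and constant time-headway control on a ring-road in [13]. The ring-road result closest to ours is [8, Theorem 3]. It gives global exponential convergence, but it uses measurements from the following vehicle as well, and its prefactor is a function of the initial state whose dependence on $n$ is not quantified. We are not aware of global ring-road estimates for a safe nonlinear predecessor-following controller that are both sharp and uniform in $n$.

In this paper we keep the controller, the basic assumptions and the safe set of [7], and prove the following.

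1. On a ring-road with $n\ge3$ vehicles and fixed mean spacing above the standstill spacing, global exponential stability holds without the sector condition. The exponent is optimal and the overshoot constant is independent of $n$ (Theorem 3).
2. In the same setting, a necessary and sufficient condition decides whether the worst-case settling time is linear in $n$ (Theorem 4). If the slope of the speed–spacing relation is locally constant or varies like a power on each side of the equilibrium, the worst-case error is determined up to constants, for all times and all large $n$ (Theorem 5).
3. The platoon is $L_p$ string stable with gain one for every $p\in[1,\infty]$ (Theorem 1). Behind a leader of constant speed, it satisfies a stability estimate independent of $n$ (Theorem 2).

The first two items are the main contribution. The proofs use an attracting manifold on which the platoon reduces to the first-order follow-the-leader model, a discretization of a scalar conservation law [6]. We borrow the entropy and contraction estimates for monotone schemes [4] and Nash's smoothing argument [10]. Our key estimate, Lemma 3, is inspired by backward generalized characteristics [5] and by the control of non-convex entropies through convex ones [9]. For inviscid conservation laws, periodic solutions are known to decay in $L^1$ exactly when the flux is not affine near their mean [11], and algebraic rates are known for degenerate convex fluxes [2]. Those results concern the continuum limit. They do not give the estimates for finite $n$ proved here, and the time scales $n^{4/3}$ and $n^2$ do not appear in them.

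Section 2 recalls the controller and explains the limitation of the sector condition. Sections 3, 4 and 5 contain the results on string stability, stability and worst-case transients. Examples are given in Section 6, the proofs in Section 7 and conclusions in Section 8.

**Notation.**

* $|x|_p$ is the $\ell_p$ norm of a vector, and $\|f\|_{[0,t],p}$ is the $L_p$ norm of a function on $[0,t]$.
* $r^+=\max\{r,0\}$ and $1/\infty=0$.
* $c,C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the controller and the equilibrium spacing $s^*$, and not on $n$, $p$, $t$ or the solution.
* $X\asymp Y$ means $cY\le X\le CY$.

## 2. Motivation

The closed-loop platoon of [7] is

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=(k-g(s_i))G(s_i)+g(s_i)v_{i-1}-kv_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $s_i$ is the spacing, $v_i$ is the speed and $G(s)=\int_a^s g(l)\,dl$. On an open road, $v_0$ is the speed of the leader. On a ring-road of length $L>na$, we have $v_0=v_n$ and $\sum_i s_i=L$. The following assumption is in force throughout the paper.

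**(H)** *The function $g:\mathbb R\to[0,\infty)$ is locally Lipschitz, and there are constants $k>g_{\max}>0$ and $\lambda>a>0$ such that*

$$g(s)=0\ \text{ for } s\le\lambda,\qquad 0<g(s)\le g_{\max}\ \text{ for } s>\lambda,\qquad v_{\max}:=G(+\infty)<k(\lambda-a).$$

These are conditions (4.1)–(4.3) of [7]; the values of $g$ below $a$ are immaterial. The constant $a$ is the collision distance and $\lambda$ is the standstill spacing. The safe states are those with

$$0\le v_i\le v_{\max},\qquad s_i\ge a+k^{-1}(v_i-v_{i-1})^+,\qquad i=1,\dots,n. \tag{2.2}$$

Our proofs use one result of [7].

**Safe operation ([7, Theorems 3 and 4]).** *Consider a ring-road, or an open road with $v_0\in C^1$, $0<v_0<v_{\max}$ and $\dot v_0\ge-kv_0$. If the inequalities (2.2) hold strictly at $t=0$, then the solution of (2.1) exists and satisfies them strictly for all $t\ge0$.*

By continuous dependence, the non-strict inequalities are preserved too. In either setting, we call a solution *admissible* if it satisfies (2.2). As in [7], "global" refers to all admissible solutions.

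Fix $s^*>\lambda$ and put

$$v^*=G(s^*),\qquad \gamma=g(s^*),\qquad \delta=k-g_{\max},$$

$$x=(s_1-s^*,\dots,s_n-s^*,v_1-v^*,\dots,v_n-v^*).$$

On a ring-road we take $L=ns^*$, so the density is fixed as $n$ varies.

Theorem 6 of [7] gives global exponential stability on the ring-road if there are constants $P_1>0$ and $0<P_2<P_1\sin^2(\pi/n)$ with

$$|G(s)-v^*-P_1(s-s^*)|\le P_2|s-s^*|\quad\text{for all } s\in[a,L-(n-1)a]. \tag{2.3}$$

Letting $s\to s^*$ gives $\gamma\le P_1+P_2$. Taking $s=L-(n-1)a$ gives $(P_1-P_2)(n-1)(s^*-a)\le v_{\max}-v^*$. For $n\ge3$, condition (2.3) therefore requires

$$(n-1)\frac{\gamma(s^*-a)}{v_{\max}-v^*}<\frac{1+\sin^2(\pi/n)}{\cos^2(\pi/n)}. \tag{2.4}$$

Thus, for any controller and any density, (2.3) holds for at most finitely many $n$.

An exponent alone does not tell how long a jam lasts. For the ring-road we therefore define the *worst-case error* and the *worst-case settling time*

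$$E_n(t)=\sup\min\{1,|x(t)|_\infty\},\qquad T_n(\varepsilon)=\inf\{\tau\ge0:\ E_n(t)\le\varepsilon\ \text{ for all } t\ge\tau\},$$

where $0<\varepsilon<1$ and the supremum is over all admissible solutions. The truncation at $1$ is convenient because a single initial gap can be of order $n$.

No controller that keeps the speeds in $[0,v_{\max}]$, even a centralized one, settles in less than linear time. Indeed, start at rest with $s_2=\dots=s_n=a$. Since $|\dot s_1|\le v_{\max}$, the first gap needs time at least $((n-1)(s^*-a)-\varepsilon)/v_{\max}$ to come within $\varepsilon$ of $s^*$.

## 3. String Stability

**Theorem 1 (String Stability with Unit Gain).** *Assume (H). Every admissible solution, on an open road or a ring-road, satisfies*

$$\|v_i-v^*\|_{[0,t],p}\le\|v_{i-1}-v^*\|_{[0,t],p}+g_{\max}^{1-1/p}|s_i(0)-s^*|+2\delta^{-1/p}|v_i(0)-G(s_i(0))| \tag{3.1}$$

*for all $p\in[1,\infty]$, $t>0$ and $i=1,\dots,n$.*

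Theorems 3 and 4 of [7] cover $p=\infty$, and $p=2$ with a gain larger than one. Unit gain for all $p$ was obtained in [14] for a different controller with an affine spacing policy. Estimate (3.1) holds for every spacing policy allowed by (H).

## 4. Stability

We begin with the open road.

**Theorem 2 (Stability for an Open Road).** *Assume (H) and let $v_0\equiv v^*$. There are $c,C>0$, independent of $n$, such that every admissible solution satisfies*

$$|s_i(t)-s^*|+|v_i(t)-v^*|\le CR\,\min\Big\{1,\ 2^i\exp\Big(-\frac{ct}{1+R}\Big)\Big\},\qquad R=|x(0)|_\infty, \tag{4.1}$$

*for all $t\ge0$ and $i=1,\dots,n$.*

Initial errors therefore do not accumulate along the platoon. Estimate (4.1) also gives local exponential stability without the differentiability of $g$ assumed in [7, Theorem 5].

For the ring-road, define

$$\theta_n=1-\cos(2\pi/n),\qquad \sigma_n=\min\{\gamma\theta_n,\ k-\gamma\}.$$

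**Theorem 3 (Stability for a Ring-Road).** *Assume (H) and let $s^*>\lambda$. There is $C>0$ such that, for every $n\ge3$ and every $p\in[1,\infty]$, every admissible solution on the ring-road of length $ns^*$ satisfies*

$$|x(t)|_p\le Ce^{-\sigma_nt}|x(0)|_p\quad\text{for all } t\ge0. \tag{4.2}$$

*For no $n$ can $\sigma_n$ be replaced by a larger number, even if $C$ may depend on $n$. For $n=2$, estimate (4.2) holds if $k\ne3\gamma$. If $n=2$ and $k=3\gamma$, it holds with any exponent smaller than $\sigma_2$ and a constant depending on that exponent.*

**Remark.** The condition $s^*>\lambda$ is necessary for exponential stability when $n\ge2$. If $a<s^*<\lambda$, all states at rest with spacings in $[a,\lambda]$ are equilibria. If $s^*=\lambda$, there are admissible solutions with $v_i=G(s_i)$, $s_1=\lambda+r$, $s_2=\lambda-r$ and all other gaps equal to $\lambda$, where $r>0$ is small. They obey $\dot r=-G(\lambda+r)\ge-Cr^2$, so they do not decay exponentially.

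## 5. Worst-Case Transients on a Ring-Road

Since $\sigma_n\asymp n^{-2}$, Theorem 3 suggests a settling time of order $n^2$. The next result shows exactly when the nonlinearity reduces it to the optimal order $n$.

**Theorem 4 (Linear Settling Time).** *Assume (H) and let $s^*>\lambda$. Then, as $n\to\infty$:*

*(i) $T_n(\varepsilon)=O(n^2)$ for every $\varepsilon\in(0,1)$.*

*(ii) If $g$ is non-constant on $[s^*-r,s^*]$ and on $[s^*,s^*+r]$ for every $r>0$, then $T_n(\varepsilon)=O(n)$ for every $\varepsilon\in(0,1)$.*

*(iii) Otherwise, $T_n(\varepsilon)\ge n^{4/3}$ for all sufficiently small $\varepsilon$ and all sufficiently large $n$.*

No convexity or concavity of $G$ is assumed. A local description of $g$ near $s^*$ determines the whole transient. We say that $g$ has *order* $m_\pm\in[1,\infty)$ on the right ($+$) or left ($-$) of $s^*$ if

$$\lim_{r\downarrow0}\ r^{-m_\pm}\big(g(s^*\pm r)-\gamma\big)$$

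exists and is finite and non-zero. The order is $\infty$ if $g$ is constant on a neighborhood of $s^*$ on that side. Both orders exist whenever $g$ agrees, on each side, with a function analytic at $s^*$. Put

$$m=\min\{m_-,m_+\},\qquad M=\max\{m_-,m_+\},\qquad \beta=\frac1m,\qquad \alpha=\frac{1+\beta}{M+1},$$

$$e_n(t)=\min\Big\{\Big(\frac nt\Big)^{\alpha},\ \frac n{\sqrt t}\Big(\frac nt\Big)^{\beta}\Big\}. \tag{5.1}$$

Notice that $0\le\alpha\le\beta\le1$. The function $e_n$ is non-increasing, with $e_n(n)=1$ and $e_n(n^2)=n^{-\beta}$.

**Theorem 5 (Worst-Case Error).** *Assume (H), let $s^*>\lambda$, and suppose that $g$ has an order on each side of $s^*$. Then, for all sufficiently large $n$,*

$$E_n(t)\asymp\begin{cases}1,&0\le t\le n,\\ e_n(t),&n\le t\le n^2,\\ n^{-\beta}e^{-\sigma_nt},&t\ge n^2.\end{cases} \tag{5.2}$$

*Consequently, for every sufficiently small $\varepsilon>0$ and all large $n$, with constants depending also on $\varepsilon$,*

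$$T_n(\varepsilon)\asymp\begin{cases}n,&M<\infty,\\ n^{2(m+1)/(m+2)},&m<M=\infty,\\ n^2,&m=\infty.\end{cases} \tag{5.3}$$

The upper bounds cover all safe initial states, including full jams and gaps of order $n$. The lower bounds are attained by solutions with $v_i=G(s_i)$ whose gaps all stay close to $s^*$. They therefore hold for the speed errors alone as well.

## 6. Illustrative Examples

**Example 1.** The simulations in [7] use

$$g(s)=\begin{cases}\min\{(s-\lambda)^+,\ g_{\max}\},&s\le\bar s,\\ g_{\max}e^{\bar s-s},&s>\bar s,\end{cases}$$

with $\bar s>\lambda+g_{\max}$. The ring-road scenario there has $n=4$, $a=5$, $k=2$, $\lambda=7.1$, $\bar s=19$, $g_{\max}=0.26$ and $s^*=10.75$.

Add one vehicle at the same density. The left side of (2.4) is then about $2.49$ and the right side about $2.06$. Since the left side increases with $n$ and the right side decreases, the sector condition fails for every $n\ge5$. Theorem 3 applies to all these $n$. For large $n$ and small $\varepsilon$, Theorem 5 gives the following classification.

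| Equilibrium spacing | $(m,M)$ | Order of $E_n(t)$ for $n\le t\le n^2$ | Order of $T_n(\varepsilon)$ |
|---|---|---|---|
| $\lambda<s^*<\lambda+g_{\max}$ or $s^*>\bar s$ | $(1,1)$ | $n/t$ | $n$ |
| $s^*=\lambda+g_{\max}$ or $s^*=\bar s$ | $(1,\infty)$ | $\min\{1,n^2t^{-3/2}\}$ | $n^{4/3}$ |
| $\lambda+g_{\max}<s^*<\bar s$ | $(\infty,\infty)$ | $1$ | $n^2$ |

The slowest case is the range in which the controller imitates a constant time-gap policy.

**Example 2.** Let $g(s)=g_{\max}ue^{1-u}$, where $u=(s-\lambda)^+/h$, $h>0$, $0<g_{\max}<k$ and $e\,g_{\max}h<k(\lambda-a)$. Then (H) holds. Both orders equal $2$ at $s^*=\lambda+h$ and equal $1$ at every other $s^*>\lambda$. This controller attains the optimal order $n$ of the settling time at every fixed $s^*>\lambda$.

## 7. Proofs of Main Results

Set

$$y_i=s_i-s^*,\qquad w_i=v_i-G(s_i),\qquad \varphi(r)=G(s^*+r)-v^*.$$

As observed in [7], for any leader we have

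$$\dot w_i=-(k-g(s_i))w_i,\qquad\text{hence}\qquad |w_i(t)|\le e^{-\delta(t-\tau)}|w_i(\tau)|\quad\text{for } t\ge\tau. \tag{7.1}$$

Put $(y_0,w_0)=(y_n,w_n)$ on a ring-road, and $(y_0,w_0)=(0,0)$ on an open road with $v_0\equiv v^*$. Then

$$\dot y_i=\varphi(y_{i-1})-\varphi(y_i)+f_i \tag{7.2}$$

with $f_i=w_{i-1}-w_i$, so that $|f|_p\le2|w|_p$. The function $\varphi$ is $C^1$ and non-decreasing, and $\varphi(0)=0$. By (H), there is $\Lambda>0$ such that, for all $r\in\mathbb R$,

$$c\min\{1,|r|\}\le|\varphi(r)|\le g_{\max}|r|,\qquad |\varphi'(r)-\gamma|\le\Lambda\min\{1,|r|\}. \tag{7.3}$$

Since $v_i-v^*=\varphi(y_i)+w_i$, we have

$$N_p(t):=|y(t)|_p+|w(t)|_p\asymp|x(t)|_p .$$

**Proof of Theorem 1.** Let $1<p<\infty$, $z=\varphi(y_i)$ and $u=v_{i-1}-v^*-w_i$. Then $\dot y_i=u-z$. The function $\eta(r)=p\int_0^r|\varphi|^{p-1}\operatorname{sgn}\varphi$ satisfies $0\le\eta(r)\le g_{\max}^{p-1}|r|^p$. Young's inequality gives

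$$\frac d{dt}\eta(y_i)=p|z|^{p-1}\operatorname{sgn}(z)(u-z)\le|u|^p-|z|^p.$$

Hence $\|z\|_{[0,t],p}\le\|u\|_{[0,t],p}+g_{\max}^{1-1/p}|y_i(0)|$. By (7.1), $\|w_i\|_{[0,t],p}\le\delta^{-1/p}|w_i(0)|$. Two applications of the triangle inequality give (3.1). The cases $p=1$ and $p=\infty$ follow by taking limits. ◁

The remaining proofs use the following identity. For a continuous function $\psi$, define

$$\eta_\psi(r)=\int_0^r\psi,\qquad q_\psi(r)=\int_0^r\psi\varphi',\qquad d_\psi(r',r)=\int_r^{r'}(\psi(l)-\psi(r))\varphi'(l)\,dl.$$

Along solutions of (7.2),

$$\frac d{dt}\eta_\psi(y_i)=q_\psi(y_{i-1})-q_\psi(y_i)-d_\psi(y_{i-1},y_i)+\psi(y_i)f_i. \tag{7.4}$$

The quantity $d_\psi$ is linear in $\psi$, and it is non-negative if $\psi$ is non-decreasing.

**Lemma 1.** *Let $y$ solve (7.2) with a continuous $f$, where $y_0=y_n$ or $y_0=0$. For $t\ge\tau$ and $p\in[1,\infty]$,*

$$|y(t)|_p\le|y(\tau)|_p+\int_\tau^t|f|_p. \tag{7.5}$$

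*On a ring-road, let $\bar y$ solve (7.2) with $f=0$. Then $\max_i\bar y_i$ is non-increasing, $\min_i\bar y_i$ is non-decreasing, and*

$$|y(t)-\bar y(t)|_1\le|y(\tau)-\bar y(\tau)|_1+\int_\tau^t|f|_1. \tag{7.6}$$

**Proof.** For $1<p<\infty$, sum (7.4) over $i$ with $\psi(r)=|r|^{p-1}\operatorname{sgn}r$. The $q_\psi$ terms add up to $0$ or to $-q_\psi(y_n)\le0$. Hölder's inequality gives $p^{-1}\frac d{dt}|y|_p^p\le|y|_p^{p-1}|f|_p$. This proves (7.5), the endpoint cases being limits.

The choices $\psi(r)=(r-h)^+$ and $\psi(r)=-(h-r)^+$ show that the bounds $\max_i\bar y_i\le h$ and $\min_i\bar y_i\ge h$ are preserved. Finally, since $\varphi$ is non-decreasing, for almost all $t$,

$$\frac d{dt}|y_i-\bar y_i|\le|\varphi(y_{i-1})-\varphi(\bar y_{i-1})|-|\varphi(y_i)-\varphi(\bar y_i)|+|f_i|.$$

Summation gives (7.6). ◁

By (7.1) and (7.5),

$$N_p(t)\le(1+2/\delta)N_p(\tau)\quad\text{for } t\ge\tau. \tag{7.7}$$

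**Proof of Theorem 2.** By (7.7), $N_\infty(t)\le CR$. This is the first bound in (4.1). Together with (7.3), it gives $|\varphi(y_i)|\ge2b_R|y_i|$, where $b_R=c/(1+R)$ and we may take $c\le\delta/2$. For $V=\sum_i2^{-i}|y_i|$ we obtain, almost everywhere,

$$\dot V\le\sum_{i=1}^n2^{-i}\big(|\varphi(y_{i-1})|-|\varphi(y_i)|\big)+|f|_\infty\le-\frac12\sum_{i=1}^n2^{-i}|\varphi(y_i)|+|f|_\infty\le-b_RV+CRe^{-\delta t}.$$

Hence $|y_i(t)|\le2^iV(t)\le CR\,2^ie^{-b_Rt}$. Estimates (7.1) and (7.3) give the same bound for $|v_i-v^*|$. ◁

From now on we consider the ring-road and read indices modulo $n$. A *reduced solution* is a solution of (7.2) with $f=0$ and $\sum_iy_i=0$. For a reduced solution, the quantities $Y_\pm(t)=\max_i(\pm y_i(t))$ are non-negative and non-increasing. The next two lemmas bound them in terms of $|y(0)|_1$. The first uses the diffusion present in (7.2), and the second uses the nonlinearity.

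**Lemma 2.** *Every reduced solution satisfies $\min\{1,|y(t)|_\infty\}\le C|y(0)|_1/\sqrt t$ for all $t>0$.*

**Proof.** Let $z_i=\varphi(y_i)$, $Z=|z|_\infty$, $D=\sum_i(z_i-z_{i-1})^2$ and $B=|y(0)|_1$. By Lemma 1, $Z$ is non-increasing and $|y(t)|_1\le B$.

Suppose that $Z=z_i>0$; the case $Z=-z_i$ is symmetric. Some component of $z$ is non-positive, so there is a least $\ell\in\{1,\dots,n-1\}$ with $z_{i+\ell}\le Z/2$. Then $|z|_1\ge\ell Z/2$, and the Cauchy–Schwarz inequality gives $D\ge Z^2/(4\ell)$. Therefore

$$Z^3\le8|z|_1D\le8g_{\max}BD.$$

The function $H=\sum_i\eta_\varphi(y_i)$ satisfies $0\le H\le BZ$. By (7.4), $\dot H=-D/2$. Integration over $[t/2,t]$ yields

$$\tfrac t2Z(t)^3\le16g_{\max}B^2Z(t/2).$$

Thus $U(t)=\sqrt t\,Z(t)$ satisfies $U(t)^3\le CB^2U(t/2)$. Taking suprema over a bounded interval $[0,\tau]$ gives $U\le CB$, with $C$ independent of $\tau$. The claim follows from (7.3). ◁

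For $\varepsilon>0$, define

$$\nu_\pm(\varepsilon)=\sup_\psi\int_0^\varepsilon\psi(r)\,g(s^*\pm r)\,dr, \tag{7.8}$$

where $\psi:\mathbb R\to\mathbb R$ ranges over the functions that have Lipschitz constant at most $1/\varepsilon$, vanish outside $(0,\varepsilon)$ and have zero integral. If $g(s^*\pm\cdot)$ is non-constant on $[0,\varepsilon]$, then $\nu_\pm(\varepsilon)>0$. To see this, take a small multiple of the difference of two equal narrow bumps, centered at points where this function has different values.

**Lemma 3.** *If a reduced solution satisfies $Y_\pm(\tau)\ge\varepsilon>0$, then $\tau\,\nu_\pm(\varepsilon)\le|y(0)|_1$.*

**Proof.** We treat the sign $+$. The other case follows by replacing $y$ with $-y$ and $\varphi(r)$ with $-\varphi(-r)$.

Fix $\psi$ as in (7.8) and let $Q=\int\psi\varphi'$. Then $\eta_\psi$ vanishes outside $(0,\varepsilon)$, while $q_\psi=0$ on $(-\infty,0]$ and $q_\psi=Q$ on $[\varepsilon,\infty)$. Put

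$$\chi(r)=\min\{1,r^+/\varepsilon\},\qquad W(t)=\sum_{l=1}^n\eta_\chi(y_l(t)).$$

Both $\chi$ and $\chi+\psi$ are non-decreasing, and $|\psi|\le\chi$. Hence

$$d_\chi\ge0,\qquad -d_\psi\le d_\chi,\qquad |\eta_\psi(r)|\le\eta_\chi(r)\le r^+. \tag{7.9}$$

Call a pair of integers $(j,i)$ a *front at time $t$* if

$$j<i<j+n,\qquad y_j(t)\le0,\qquad y_i(t)\ge\varepsilon.$$

Fronts exist at every $t\in[0,\tau]$, because $\sum_ly_l=0$ and $Y_+$ is non-increasing. Define

$$F_{j,i}(t)=\sum_{l=j+1}^i\eta_\psi(y_l(t)),\qquad \Phi(t)=\max\{F_{j,i}(t):(j,i)\text{ is a front at time }t\}.$$

There are finitely many pairs up to shifts by $n$, and each is a front on a closed set of times. Hence $\Phi$ is upper semicontinuous, and so is

$$\Theta(t)=\Phi(t)+W(t)+Qt.$$

We claim that for each $t\in(0,\tau]$ there is $h>0$ with $\Theta(t')\ge\Theta(t)$ for all $t'\in[t-h,t]$.

Take a maximizing front $(j,i)$ at time $t$. As long as $y_{i-1}(t)\ge\varepsilon$, replace $i$ by $i-1$. Then, as long as $y_{j-1}(t)\le0$, replace $j$ by $j-1$. The inequalities $j<i<j+n$ persist, since no component is both at most $0$ and at least $\varepsilon$. In particular, both procedures stop. Each step adds or removes a zero term of $F_{j,i}(t)$. We obtain a maximizing front with

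$$y_{i-1}(t)<\varepsilon\le y_i(t),\qquad y_{j-1}(t)>0\ge y_j(t).$$

By continuity, $y_{i-1}<y_i$ and $y_{j-1}>y_j$ on some interval $[t-h,t]$. By (7.2), $y_i$ is non-increasing and $y_j$ is non-decreasing there. So $(j,i)$ is a front throughout $[t-h,t]$. On this interval, (7.4) and (7.9) give

$$\dot F_{j,i}=q_\psi(y_j)-q_\psi(y_i)-\sum_{l=j+1}^id_\psi(y_{l-1},y_l)\le-Q+\sum_{l=1}^nd_\chi(y_{l-1},y_l)=-Q-\dot W.$$

Consequently $\Theta(t')\ge F_{j,i}(t')+W(t')+Qt'\ge\Theta(t)$ for $t'\in[t-h,t]$. This proves the claim.

The set $\{t\in[0,\tau]:\Theta(t)\ge\Theta(\tau)\}$ is non-empty and closed. By the claim, its least element is $0$. By (7.9), $|\Phi|\le W\le\sum_ly_l^+=|y|_1/2$. Therefore

$$Q\tau\le\Theta(\tau)\le\Theta(0)\le|y(0)|_1.$$

Taking the supremum over $\psi$ completes the proof. ◁

We now pass from reduced to admissible solutions. An admissible solution has $\sum_iy_i=0$, $y_i\ge-s^*$ and $|w_i|\le v_{\max}$. Hence

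$$|y|_1\le2ns^*,\qquad |w|_1\le nv_{\max}. \tag{7.10}$$

Given $t>0$, let $\bar y$ be the reduced solution with $\bar y(0)=y(t/2)$. By (7.1) and (7.6),

$$N_\infty(t)\le|\bar y(t/2)|_\infty+(1+2/\delta)e^{-\delta t/2}|w(0)|_1. \tag{7.11}$$

**Proof of Theorem 3.**

*Step 1: contraction in time of order $n^2$.* Lemma 2, (7.7) and (7.11) give

$$\min\{1,N_\infty(t)\}\le C_1N_1(0)/\sqrt t\quad\text{for all } t>0,$$

with $C_1$ independent of $n$. Fix $K\ge1$ with $\sqrt K\ge2C_1(1+2s^*+v_{\max})$, and put $T=Kn^2$. By time invariance and (7.10),

$$N_\infty(t+T)\le\min\Big\{\frac12,\ \frac{N_1(t)}{2n}\Big\}\quad\text{for all } t\ge0. \tag{7.12}$$

Since $N_1\le nN_\infty$, it follows that

$$N_\infty(t)\le2^{-j}\ \text{ for } t\ge jT,\ j=1,2,\dots,\qquad \int_0^\infty\min\{1,N_\infty\}\,dt\le2T. \tag{7.13}$$

We also have $8/n^2\le\theta_n\le2\pi^2/n^2$, so $\theta_nT\le C$ and $\sigma_nT\le C$. Thus (7.7) proves (4.2) for $t\le2T$.

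*Step 2: all $n$ with $\gamma\theta_n\le\delta/2$.* In this case $\sigma_n=\gamma\theta_n$. Let $\omega(t)=\Lambda\min\{1,N_\infty(t)\}$. By (7.3), $\varphi'\ge(\gamma-\omega(t))^+$ between $\min_iy_i(t)$ and $\max_iy_i(t)$.

Vectors with zero sum satisfy the discrete Wirtinger inequality $\sum_i(y_i-y_{i-1})^2\ge2\theta_n|y|_2^2$. Summing (7.4) with $\psi(r)=r$, we therefore obtain

$$\frac12\frac d{dt}|y|_2^2\le-(\gamma-\omega(t))\theta_n|y|_2^2+2|y|_2|w|_2.$$

By (7.13), $\theta_n\int_0^\infty\omega\le2\Lambda\theta_nT\le C$. Gronwall's inequality gives, for $t\ge T$,

$$|y(t)|_2\le Ce^{-\sigma_n(t-T)}|y(T)|_2+C\int_T^te^{-\sigma_n(t-r)}|w(r)|_2\,dr.$$

Using (7.1) and $\sigma_n\le\delta/2$, we get $N_2(t)\le Ce^{-\sigma_n(t-T)}N_2(T)$. For $t\ge2T$, we combine this with two applications of (7.12):

$$N_\infty(t)\le\frac{N_1(t-T)}{2n}\le\frac{N_2(t-T)}{2\sqrt n}\le Ce^{-\sigma_nt}\frac{N_2(T)}{\sqrt n}\le Ce^{-\sigma_nt}N_\infty(T)\le Ce^{-\sigma_nt}\frac{N_1(0)}n.$$

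The inequalities $N_p\le n^{1/p}N_\infty$ and $N_1\le n^{1-1/p}N_p$ now give (4.2).

*Step 3: the remaining $n$.* There are finitely many of them, so the constants in this step may depend on $n$. Let $\xi=(y,w)$, which lies in the subspace $\sum_iy_i=0$. By (7.1)–(7.3), $|\dot\xi-J\xi|_2\le C|\xi|_2^2$, where $J$ is the matrix of the linear system

$$\dot y_i=\gamma(y_{i-1}-y_i)+w_{i-1}-w_i,\qquad \dot w_i=-(k-\gamma)w_i$$

on that subspace. Let $\zeta=\exp(2\pi\sqrt{-1}/n)$. The discrete Fourier transform splits $J$ into the scalar $-(k-\gamma)$ and triangular $2\times2$ blocks with diagonal entries

$$\gamma(\zeta^j-1)\quad\text{and}\quad-(k-\gamma),\qquad j=1,\dots,n-1.$$

The largest real part of an eigenvalue is thus $-\sigma_n$. A block can fail to be diagonalizable only if $j=n/2$ and $k=3\gamma$. Its eigenvalue is then $-2\gamma$, which is smaller than $-\sigma_n$ unless $n=2$. Hence $\|e^{Jt}\|\le Ce^{-\sigma t}$ with $\sigma=\sigma_n$, or with any $\sigma<\sigma_2$ in the exceptional case.

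By variation of constants, $u(t)=e^{\sigma(t-T)}|\xi(t)|_2$ satisfies

$$u(t)\le Cu(T)+C\int_T^t|\xi(r)|_2\,u(r)\,dr\quad\text{for } t\ge T.$$

By (7.13), $\int_T^\infty|\xi|_2\le C$. Hence $u(t)\le Cu(T)$. Together with (7.7) and the equivalence of norms, this proves the estimate.

*Step 4: optimality.* Fix any $n$ and suppose that (4.2) holds with an exponent $\sigma'$. The equilibrium satisfies (2.2) strictly. So, for each $\xi_0$ in the subspace, the initial state $h\xi_0$ is admissible for small $h>0$. The corresponding solution satisfies $h^{-1}\xi(t)\to e^{Jt}\xi_0$ as $h\to0$, for every fixed $t$. Hence $e^{\sigma't}\|e^{Jt}\|$ is bounded. The spectral computation of Step 3 is valid for every $n$, and gives $\sigma'\le\sigma_n$. ◁

The lower bounds in Theorems 4 and 5 follow from one lemma. Put $\rho(r)=\varphi(r)-\gamma r$, and interpret $r^\infty$ as $0$ for $0\le r<1$.

**Lemma 4.** *Let $1\le m\le M\le\infty$ and $0<r_0<\min\{1,s^*-a\}$. Suppose that*

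$$|\rho(r)|\le Cr^{M+1}\quad\text{and}\quad|\rho(-r)|\le Cr^{m+1}\qquad\text{for } 0\le r\le r_0,$$

*or that this holds with the two sides exchanged. Define $\alpha$, $\beta$ and $e_n$ from these $m,M$ as in Section 5. Then the lower bounds in (5.2) hold for all sufficiently large $n$.*

**Proof.** Let $n\ge20$ be so large that $\sigma_n=\gamma\theta_n$ and $c_1n\ge1$, where $c_1=\min\{1,1/(1600\gamma)\}$.

A reduced solution with $|y(0)|_\infty\le r_0$ keeps this bound. With $w=0$, it defines an admissible solution, because $0\le G(s)\le k(s-a)$ for $s\ge a$. We use two families of such solutions. The constant $\kappa\in(0,r_0]$ below will be chosen small, independently of $n$ and $t$, and the constants $C$ do not depend on it.

*Case 1: $t\ge c_1n^2$.* Take $y_j(0)=A\cos(2\pi j/n)$ with $A=\kappa n^{-\beta}$. Put

$$\hat y=\frac1n\sum_jy_j\zeta^j,\qquad \hat\rho=\frac1n\sum_j\rho(y_j)\zeta^j.$$

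Then $\hat y(0)=A/2$ and $\frac d{dt}\hat y=(\zeta-1)(\gamma\hat y+\hat\rho)$. If $m=\infty$, then $\hat\rho=0$. Otherwise, Theorem 3 and $m\ge1$ give

$$|\hat\rho(r)|\le CA^{m+1}e^{-2\sigma_nr}\le C\kappa An^{-1}e^{-2\sigma_nr}.$$

Since $|\zeta-1|\le2\pi/n$ and $\sigma_n\ge8\gamma/n^2$, we obtain

$$e^{\sigma_nt}|\hat y(t)|\ge\frac A2-\frac{2\pi}n\int_0^\infty e^{\sigma_nr}|\hat\rho(r)|\,dr\ge\frac A2-C\kappa A\ge\frac A4$$

for small $\kappa$. Thus $E_n(t)\ge cn^{-\beta}e^{-\sigma_nt}$. This is the required bound for $t\ge n^2$. It also covers $c_1n^2\le t\le n^2$, where $e_n(t)\le Cn^{-\beta}$ and $\sigma_nt\le C$.

*Case 2: $n\le t\le c_1n^2$.* Replacing $y$ by $-y$ if necessary, we may assume that $M$ belongs to the positive side. Fix $t$ and put

$$\mu=n(n/t)^\beta,\qquad \ell_0=\mu/e_n(t),\qquad \ell=\big\lceil\max\{2\sqrt{\gamma t},\ \ell_0/20\}\big\rceil.$$

By (5.1), $\mu/n\le e_n(t)\le\mu/\sqrt t$, so $\sqrt t\le\ell_0\le n$. Hence $\ell_0/20\le\ell\le C\ell_0$ and $\ell\le n/10$.

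Let $A=\kappa e_n(t)$. Take $y_i(0)=A$ for $|i|\le2\ell$, and $y_i(0)=-A'$ at all other sites of the ring, where

$$A'=\frac{4\ell+1}{n-4\ell-1}A\le\min\Big\{A,\ \frac{10A\ell}n\Big\}.$$

The components sum to zero, and $A'\le C\kappa(n/t)^\beta$. By Lemma 1, $-A'\le y_i\le A$ at all times. Hence

$$|\rho(y_i)|\le\bar\rho:=C\big(A^{M+1}+(A')^{m+1}\big).$$

If $M<\infty$, then $e_n(t)^{M+1}\le(n/t)^{1+\beta}=\mu/t$, and so

$$\frac{tA^{M+1}}\ell\le20\kappa^MA\,\frac{t\,e_n(t)^{M+1}}\mu\le20\kappa A.$$

If $m<\infty$, then

$$\frac{t(A')^{m+1}}\ell\le\frac{10At}n(A')^m\le C\kappa A.$$

Terms with an infinite exponent vanish. In all cases, $t\bar\rho/\ell\le C\kappa A$.

Let $(Sy)_i=y_{i-1}$ and $P_r=\exp(\gamma r(S-I))$. With $\rho$ applied componentwise, variation of constants gives

$$y(t)=P_ty(0)+(S-I)\int_0^tP_{t-r}\,\rho(y(r))\,dr. \tag{7.14}$$

Here $(P_ty(0))_i=\mathbb E\,[y_{i-\Pi}(0)]$, where $\Pi$ is a Poisson variable with mean $\gamma t$. In particular, the operators $P_r$ do not increase the maximum norm.

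Average (7.14) over $i=\lceil\gamma t\rceil,\dots,\lceil\gamma t\rceil+\ell-1$. By Chebyshev's inequality, $|\Pi-\gamma t|\le\ell$ with probability at least $3/4$, and then $|i-\Pi|\le2\ell$. So the first term contributes at least $3A/4-A'/4\ge A/2$. The average of the second term telescopes, and has modulus at most $2t\bar\rho/\ell\le C\kappa A$. For small $\kappa$, we conclude that $|y(t)|_\infty\ge A/4$. Hence $E_n(t)\ge c\,e_n(t)$.

*Case 3: $0\le t\le n$.* Use the solution constructed in Case 2 for the time $n$. Its maximum norm is non-increasing, and $e_n(n)=1$. Hence $E_n(t)\ge c$. ◁

**Proof of Theorem 4.** Part (i) follows from (7.13).

For part (ii), fix $\varepsilon'>0$. By assumption, $\nu=\min\{\nu_-(\varepsilon'),\nu_+(\varepsilon')\}>0$. If $t>4ns^*/\nu$, then Lemma 3 and (7.10) show that the reduced solution in (7.11) satisfies $|\bar y(t/2)|_\infty<\varepsilon'$. Therefore

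$$N_\infty(t)\le\varepsilon'+Cne^{-\delta t/2}.$$

This is at most $2\varepsilon'$ for all $t\ge C'n$, where $C'$ depends on $\varepsilon'$ but not on $n$. Since $|x|_\infty\le CN_\infty$, part (ii) follows by taking $\varepsilon'$ to be a small multiple of $\varepsilon$.

For part (iii), $\rho$ vanishes near $0$ on one side, and (7.3) gives $|\rho(r)|\le\Lambda r^2/2$ on the other. Apply Lemma 4 with $m=1$ and $M=\infty$. Then $e_n(n^{4/3})=1$, so $E_n(n^{4/3})\ge c$ for large $n$. Hence $T_n(\varepsilon)\ge n^{4/3}$ whenever $\varepsilon<c$. ◁

**Proof of Theorem 5.** Integrating the expansions that define the orders gives the hypothesis of Lemma 4. This proves the lower bounds in (5.2). We turn to the upper bounds.

*Step 1: the size of $\nu_\pm$.* Suppose that $m_\pm<\infty$. In (7.8), use $\psi(r)=(2\pi)^{-1}\sin(2\pi r/\varepsilon)$ on $[0,\varepsilon]$, or its negative. Since $u^{m_\pm}$ is strictly increasing, $\int_0^1u^{m_\pm}\sin(2\pi u)\,du\ne0$. The definition of the order then gives an $\varepsilon_0\in(0,1]$ such that

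$$\nu_\pm(\varepsilon)\ge c\,\varepsilon^{m_\pm+1}\quad\text{for } 0<\varepsilon\le\varepsilon_0.$$

*Step 2: reduced solutions.* Let $y$ be a reduced solution with $|y(0)|_1\le2ns^*$, and put $b(t)=|y(t)|_1/n$. By (7.5) and $\sum_iy_i=0$,

$$b(t)\le2\min\{s^*,Y_-(t),Y_+(t)\}. \tag{7.15}$$

On a side of finite order, apply Lemma 3 on $[t/2,t]$ with $\varepsilon=\min\{\varepsilon_0,Y_\pm(t)\}$. This gives

$$\min\{1,Y_\pm(t)\}^{m_\pm+1}\le C\,\frac nt\,b(t/2), \tag{7.16}$$

an inequality that is trivial if $Y_\pm(t)=0$.

If $m<\infty$, then (7.15) and (7.16) imply $b(t)^{m+1}\le C(n/t)b(t/2)$. Thus $U(t)=(t/n)^\beta b(t)$ satisfies $U(t)^{m+1}\le CU(t/2)$. Taking suprema over bounded intervals $[0,\tau]$, we get

$$b(t)\le C(n/t)^\beta\quad\text{for all } t>0. \tag{7.17}$$

If $m=\infty$, then (7.17) follows directly from (7.15).

Lemma 2 on $[t/2,t]$ and (7.17) give

$$\min\{1,|y(t)|_\infty\}\le Cnt^{-1/2}(n/t)^\beta.$$

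If $M<\infty$, then (7.16) on both sides and (7.17) give

$$\min\{1,|y(t)|_\infty\}^{M+1}\le C(n/t)^{1+\beta}.$$

If $M=\infty$, then $\alpha=0$ and the corresponding bound is trivial. In all cases,

$$\min\{1,|y(t)|_\infty\}\le Ce_n(t)\quad\text{for all } t>0. \tag{7.18}$$

*Step 3: admissible solutions.* We have $e_n(t/2)\le2^{3/2}e_n(t)$, and $ne^{-\delta t/2}\le C/n$ for $t\ge n$. Hence (7.10), (7.11) and (7.18) give

$$\min\{1,N_\infty(t)\}\le Ce_n(t)+C/n\quad\text{for } t\ge n. \tag{7.19}$$

Recall that $e_n$ is non-increasing, $e_n(n^2)=n^{-\beta}\ge1/n$, and $\sigma_nT\le C$ for $T=Kn^2$. So (7.19) proves the upper bounds in (5.2) for $n\le t\le T$. By (7.12), $N_\infty(T)\le1/2$, and therefore (7.19) gives $N_\infty(T)\le Cn^{-\beta}$. Theorem 3 with $p=\infty$, applied from time $T$, proves the upper bound for $t\ge T$. The bound for $t\le n$ holds by definition.

*Step 4: settling times.* Let $t_n$ denote the right side of (5.3). In each case, $n\le t_n\le n^2$ and $e_n(t_n)=1$. By (5.2), $T_n(\varepsilon)\ge t_n$ for small $\varepsilon$ and large $n$.

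The upper bounds in the first and third cases are parts (ii) and (i) of Theorem 4. In the second case, $e_n(t)\le(t_n/t)^{\beta+1/2}$. By (7.19), for large $n$ we have $E_n(t)\le\varepsilon$ for all $t\ge C't_n$, where $C'$ depends on $\varepsilon$ but not on $n$. ◁

## 8. Concluding Remarks

The sector condition of [7] is not needed. Whenever the mean spacing exceeds the standstill spacing, the basic assumptions on the controller imply global exponential stability on a ring-road. For $n\ge3$, the exponent is that of the linearization, and the overshoot constant does not depend on $n$ at fixed density. The order of the worst-case settling time is decided by the shape of the speed–spacing relation near the equilibrium. A relation that is non-affine on every one-sided neighborhood attains the order $n$, which no controller respecting the speed limits can improve.

Our constants depend on the controller and the density, and we have not optimized them. Heterogeneous vehicles, actuator lag and delays are not covered.
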